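\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs, microtype}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cO{\mathcal{O}}
\newcommand\cP{\mathcal{P}}
\newcommand\cR{\mathcal{R}}
\newcommand\cX{\mathcal{X}}
\newcommand\bR{\mathbb{R}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\fC{\mathfrak{C}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Sobolev Thresholds and Rates for Neural Network\\ Convergence in Parabolic Variational Inequalities}
\author{Claude}
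\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhao and Zheng solve linear parabolic variational inequalities with a neural network loss $J$ built on the $L^2$ norm of the residual $\min\{\cG[f],f-g\}$. Their convergence proof requires the residuals to be bounded in $H^1$ and piecewise in $H^2$. We determine how much Sobolev regularity of the residual is needed and what rate it gives. Our upper bounds hold under their assumptions on the data. The matching lower bounds hold for every problem with smooth data and $\inf J=0$ in which stopping is strictly optimal on an open set. For these problems, vanishing loss and a bound on the residual in $H^s$ force convergence if and only if $s>3/4$ in one space dimension and $s>1$ in higher dimensions. We find the exact order of the worst-case error for all time and space regularities below $3/2$. In one dimension the $H^1$ bound alone gives exactly $J^{1/8}$ and the law changes at $s=5/4$; in two dimensions a logarithm appears. For an optimal investment and stopping problem on a bounded dual domain, with smooth dual utility and interior dual minimizers, the $H^1$ bound gives the primal value function uniformly in time and wealth at the rate $J^{1/10}$, and this exponent cannot be improved.
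\end{abstract}

\noindent\textbf{Keywords:} Variational inequality, neural network approximation, conditional stability, lower bound, parabolic capacity.

\medskip
\noindent\textbf{MSC2020 Subject Classification:} 65K15, 68T07, 35K85, 60G40, 31C15.

\section{Introduction}\label{sec:one}
The value function of an optimal stopping problem solves a variational inequality $\min\{\cG[u],u-g\}=0$, where $\cG$ is a parabolic operator and $g$ is the payoff. One can train a neural network $f$ for it, without locating the free boundary, by minimizing the mean square of the residual $w=\min\{\cG[f],f-g\}$ together with boundary terms. For a linear equation the residual only perturbs the source term. Here $f$ solves an obstacle problem with source $w$ and obstacle $g+w$, and smallness in $L^2$ says little about a perturbation of the obstacle. The conclusion one can draw from a small loss therefore depends on what else is known about $w$.

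Three groups of results bear on this question: 1. Convergence theorems for residual losses. 2. A posteriori estimates for obstacle problems. 3. Results on varying obstacles. We discuss them in turn.

\cite{sirignano2018} prove convergence of a residual method for quasilinear parabolic equations. The closest work to ours is \cite{zhao2025}, which treats the loss $J$ described above. The authors show that $J(f_n)\to0$ implies $f_n\to u$ in $H^{0,1}$ if the residuals are bounded in $H^1$, are bounded piecewise in $H^2$ on uniformly Lipschitz partitions (their Assumption 3), and equal $f_n-g$ on the parabolic boundary (their Assumption 4). Their proof bounds the distance from $f_n$ to an auxiliary solution by a power of the loss and concludes by compactness. No rate is stated, and the necessity of the assumptions is not examined. Failures of $L^2$ residual minimization for other nonlinear equations are described in \cite{wang2022} and \cite{esteve2026}.

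The second group bounds the error by a different functional. See \cite{apushkinskaya2022} for a functional majorant, \cite{carvajal2025} for a space-time finite element method, and \cite{damircheli2026} for certified bounds for neural networks. These functionals charge the full product of the multiplier and the gap $f-g$, or the full equation residual wherever the gap is positive. They can be large when the minimum $w$ is small, so they do not give estimates in terms of $J$.

The third group is classical. For elliptic problems, weak convergence of obstacles in $H^1$ does not imply convergence of solutions when $d\ge2$, because thin spikes can carry capacity, see \cite{cioranescu1982} and \cite{attouch1982}. Weak convergence in $W^{1,p}$ with $p>2$ is enough, since the multiplier is a positive measure, see \cite{murat1981} and \cite{boccardo1982}. Both ideas are used below, and our spatial threshold for $d\geq2$ is the one that this theory suggests. For parabolic capacity, see \cite{pierre1983}. These works do not give the dependence on time regularity or the rates obtained here.

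In this paper, we compute the largest error that is compatible with $J(f)\le\epsilon^2$ and a bound on $w$ in $H^{s,r}$, the space with $s$ derivatives in time and $r$ in space. We treat all $0<s,r<3/2$. This is the natural range, since the minimum of two smooth functions that cross transversally is not in $H^{3/2}$.

There are two difficulties. For the upper bound we must show that the multiplier cannot concentrate on small cylinders. This needs half a time derivative of the error, which the energy norm does not control. We obtain it from the complementarity relation with a truncated test function. For the lower bound, a bad perturbation of the obstacle must be realized as the residual of a network. The perturbed solution generally has a discontinuous multiplier, so the residual of a smooth approximation need not be close to $w$ in $H^{s,r}$. We construct approximations for which it is.

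Our main contributions are the following. Theorems \ref{thm:upper} and \ref{thm:lower} give matching upper and lower bounds in every dimension. The lower bounds require smooth data and an open set on which stopping is strictly optimal. For $d=1$, the $H^1$ bound is the only part of Assumptions 3 and 4 of \cite{zhao2025} that is needed. It gives the exact rate $J^{1/8}$, and it can be weakened to $H^s$ precisely when $s>3/4$. For $d\ge2$ the $H^1$ bound is not enough, even with their Assumption 4. With the piecewise $H^2$ bound added, the best possible rate is $J^{1/4}$, see Theorem \ref{thm:piecewise}. For their investment problem on a bounded dual domain, with smooth dual utility and interior minimizers, Theorem \ref{thm:primal} gives uniform convergence of the primal value with a sharp rate. We also show that $\inf J=0$ only when $u$ and $g$ have the same normal derivative, see Theorem \ref{thm:floor}. The lower bounds for $J$ assume this condition. For the loss without the normal derivative term we prove the same sharp rates in the interior, and no such condition is needed.

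The paper is organized as follows. Section \ref{sec:two} sets up the problem and studies the infimum of the loss. Section \ref{sec:three} states the sharp rates. Section \ref{sec:four} treats the investment problem, and Section \ref{sec:five} gives examples. All theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:conclusions} closes the paper.

{\bf Notations}. Let $T>0$ and let $\Omega\subset\bR^d$ be a bounded domain with boundary $\Gamma$ and outward normal $\nu$. Write $D_T:=(0,T)\times D$ for open $D\subseteq\Omega$, $\Sigma:=(0,T)\times\Gamma$ and $\partial_p\Omega_T:=(\{0\}\times\overline\Omega)\cup\Sigma$. The symbols $\nabla$ and $\dv$ act on $x$, and $h^\pm:=\max\{\pm h,0\}$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

{\bf Sobolev spaces}. For $s,r\ge0$, let
\[
H^{s,r}(\Omega_T):=H^s(0,T;L^2(\Omega))\cap L^2(0,T;H^r(\Omega)),
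\]
and define $H^{s,r}(\Sigma)$ in the same way, see \cite{lions1972}. The time exponent comes first, and $H^s(\Omega_T)=H^{s,s}(\Omega_T)$. Functions in $W_p^{1,2}(\Omega_T)$ have one time derivative and two space derivatives in $L^p$.

\section{Model Formulation and the Infimum of the Loss}\label{sec:two}
Define
\[
\cG[f]:=\partial_tf-\sum_{i,j=1}^da_{ij}\partial_{x_ix_j}f+\sum_{i=1}^db_i\partial_{x_i}f+cf,\qquad \cR[f]:=\min\{\cG[f],f-g\}.
\]
The variational inequality is
\begin{equation}\label{eq:VI}
\cR[u]=0\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\partial_p\Omega_T.
\end{equation}
We label our assumptions by letters to distinguish them from those of \cite{zhao2025}.

\begin{assumption}\label{as:A}
The matrix $A=(a_{ij})$ is symmetric, $A\ge a_0I$ for some $a_0>0$, $\nabla a_{ij}$ is bounded and $c\ge0$. For some $\alpha\in(0,1)$, $\Gamma\in C^{2+\alpha}$, and $a_{ij}$, $b_i$, $c$, $g$, $\partial_tg$, $D_xg$, $D_x^2g$ are $\alpha$-H\"older continuous on $\overline{\Omega_T}$ in the parabolic distance.
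\end{assumption}

This is Assumption 1 of \cite{zhao2025} without coercivity, which can be arranged by an exponential factor in time. Problem \eqref{eq:VI} then has a unique solution, which lies in $W_p^{1,2}(\Omega_T)$ for all $p<\infty$, see Theorem 1.8.2 in \cite{friedman1982}.

For $f\in H^{1,2}(\Omega_T)$, define the losses
\begin{align*}
J_0(f)&:=\|\cR[f]\|_{L^2(\Omega_T)}^2+\|(f-g)(0,\cdot)\|_{H^1(\Omega)}^2+\|f-g\|^2_{H^{\frac34,\frac32}(\Sigma)},\\
J(f)&:=J_0(f)+\|\partial_\nu(f-g)\|^2_{H^{\frac14,\frac12}(\Sigma)}.
\end{align*}
The second is the loss of \cite{zhao2025} with uniform sampling measures, up to normalization. Both are continuous on $H^{1,2}(\Omega_T)$ by the trace theorem. We measure the error on $D\subseteq\Omega$ by
\[
\cE_D(f):=\|f-u\|_{H^{0,1}(D_T)}+\sup_{0\le t\le T}\|(f-u)(t,\cdot)\|_{L^2(D)}.
\]

Fix a bounded nonconstant activation function $\psi\in C^4(\bR)$, such as $\tanh$. Let $\fC(\psi)$ be the set of networks with one hidden layer, that is, the linear span of the functions $\psi(\alpha_0t+\alpha\cdot x+\beta)$.

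\begin{proposition}[Theorem 3 in \cite{hornik1991}]\label{prop:hornik}
Every function in $C^4(\bR^{1+d})$ can be approximated by elements of $\fC(\psi)$ uniformly on any compact set, together with its derivatives of order at most four.
\end{proposition}

The last term of $J$ asks for a boundary condition that is not part of \eqref{eq:VI}, namely
\begin{equation}\label{eq:compat}
\partial_\nu u=\partial_\nu g\quad\text{on }\Sigma.
\end{equation}
It holds, for instance, if the continuation region $\{u>g\}$ stays away from $\Sigma$.

\begin{theorem}\label{thm:floor}
Let Assumption \ref{as:A} hold. Then $\inf_{\fC(\psi)}J_0=0$, and $\inf_{\fC(\psi)}J=0$ if and only if \eqref{eq:compat} holds. More precisely, there is $k>0$ such that
\[
J(f)\ge k\min\big\{1,\|\partial_\nu(u-g)\|_{L^1(\Sigma)}^6\big\}\quad\text{for all }f\in H^{1,2}(\Omega_T).
\]
\end{theorem}
\begin{proof}
See \ref{pf:floor}.
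\end{proof}

\begin{remark}
Theorem 1 of \cite{zhao2025} asserts that $\inf J=0$ when $u\in C^{1,2}(\overline{\Omega_T})$. That regularity is not needed, but \eqref{eq:compat} has to be added, see Example \ref{ex:floor}. For this reason we treat both $J$ and $J_0$.
\end{remark}

\section{Sharp Convergence Rates of Neural Network Approximations}\label{sec:three}
We first assume only a Sobolev bound on the residual. We then turn to the piecewise bound used in \cite{zhao2025}.

\subsection{Residuals Bounded in a Sobolev Space}
For $0<s,r<3/2$, define
\begin{equation}\label{def:theta}
\theta:=\begin{cases}
\min\left\{1-\dfrac1{2s},\ 1-\dfrac1{4s}-\dfrac1{2r},\ \dfrac23-\dfrac1{3r}\right\},& d=1,\\[3mm]
\min\left\{1-\dfrac1{2s},\ 1-\dfrac1r\right\},& d\ge2,
\end{cases}
\end{equation}
and, for $0<\epsilon\le1/2$,
\[
\omega(\epsilon):=\begin{cases}
\epsilon^\theta|\log\epsilon|^{-1/2},&\text{if }d=2\text{ and }r<2s,\\
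\epsilon^\theta,&\text{otherwise}.
\end{cases}
\]
The upper bound applies to any trial function, and so to any network architecture.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:A} hold, and let $0<s,r<3/2$ be such that $\theta>0$. Let $M>0$ and $D\Subset\Omega$. There is $C>0$ such that, for all $0<\epsilon\le1/2$ and all $f\in H^{1,2}(\Omega_T)$ with $\|\cR[f]\|_{H^{s,r}(\Omega_T)}\le M$,
\[
J(f)\le\epsilon^2\ \Longrightarrow\ \cE_\Omega(f)\le C\omega(\epsilon),\qquad
J_0(f)\le\epsilon^2\ \Longrightarrow\ \cE_D(f)\le C\omega(\epsilon).
\]
\end{theorem}
\begin{proof}
See \ref{pf:upper}.
\end{proof}

The lower bound holds for each problem that satisfies the next two assumptions.

\begin{assumption}\label{as:B}
$\Gamma\in C^\infty$, and $a_{ij},b_i,c,g\in C^\infty(\overline{\Omega_T})$.
\end{assumption}

\begin{assumption}[Strict stopping]\label{as:C}
There is a point $(t_0,x_0)\in\Omega_T$ near which $u=g$ and $\cG[g]>0$.
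\end{assumption}

\begin{remark}\label{rem:C}
Assumption \ref{as:C} holds for small $t_0$ whenever $\cG[g](0,x_0)>0$ and $x_0\in\Omega$. Indeed, choose a smooth $h(x)\ge0$ that vanishes near $x_0$ and satisfies $\cG[g](0,\cdot)+h>0$ on $\overline\Omega$. For small $t$ we have $\cG[g+th]\ge0$, so $g\le u\le g+th$ by comparison.
\end{remark}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:A} to \ref{as:C} hold. Let $0<s,r<3/2$, $M>0$ and $x_0\in D\Subset\Omega$. There is $k>0$ such that, for every sufficiently small $\epsilon>0$, some network $f\in\fC(\psi)$ satisfies
\[
J_0(f)\le\epsilon^2,\qquad\|\cR[f]\|_{H^{s,r}(\Omega_T)}\le M,\qquad\cR[f]=f-g\ \text{ on }\partial_p\Omega_T,
\]
and
\begin{enumerate}
\item[(i)] $\|f-u\|_{H^{0,1}(D_T)}\ge k\,\omega(\epsilon)$ if $\theta>0$;
\item[(ii)] $\int_{D_T}(f-u)\,dx\,dt\ge k$ if $\theta\le0$.
\end{enumerate}
If \eqref{eq:compat} holds, then $J_0$ can be replaced by $J$.
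\end{theorem}
\begin{proof}
See \ref{pf:lower}.
\end{proof}

In case (ii) the networks overestimate the value by a fixed amount on average, so no subsequence converges to $u$ even weakly. Taking $s=r$ gives the following corollary and Table \ref{tab:1}.

\begin{corollary}\label{cor:threshold}
Let Assumptions \ref{as:A} to \ref{as:C} and \eqref{eq:compat} hold, and let $s>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every sequence $f_n\in\fC(\psi)$ with $J(f_n)\to0$ and $\sup_n\|\cR[f_n]\|_{H^s(\Omega_T)}<\infty$ converges to $u$ in $H^{0,1}(\Omega_T)$.
\item[(b)] Either $d=1$ and $s>3/4$, or $d\ge2$ and $s>1$.
\end{enumerate}
\end{corollary}

\begin{table}[htbp]
\centering
\caption{Exact order of the worst-case error for $J(f)\le\epsilon^2$ and $\|\cR[f]\|_{H^s(\Omega_T)}\le M$, under the assumptions of Corollary \ref{cor:threshold}}
\label{tab:1}
\begin{tabular}{lccc}
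\toprule
&$d=1$&$d=2$&$d\ge3$\\
\midrule
$0<s\le3/4$&no convergence&no convergence&no convergence\\
$3/4<s\le1$&$\epsilon^{1-3/(4s)}$&no convergence&no convergence\\
$1<s\le5/4$&$\epsilon^{1-3/(4s)}$&$\epsilon^{1-1/s}|\log\epsilon|^{-1/2}$&$\epsilon^{1-1/s}$\\
$5/4<s<3/2$&$\epsilon^{2/3-1/(3s)}$&$\epsilon^{1-1/s}|\log\epsilon|^{-1/2}$&$\epsilon^{1-1/s}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The exponents can be read as follows. The two bounds on the residual allow spikes of duration $\tau=\epsilon^{1/s}$ and width $\rho=\epsilon^{1/r}$. A diffusion that enters such a spike spends a time of order
\begin{equation}\label{def:kappa}
\kappa(\tau,\rho):=\int_0^\tau\min\{1,\rho^dt^{-d/2}\}\,dt
\end{equation}
in it. The loss charges the spike in proportion to this time, but one visit is enough to stop there and collect the raised payoff. The resulting error is $\epsilon/\sqrt\kappa$. The third exponent for $d=1$ comes from a different residual, a comb of thin ridges parallel to the time axis.
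\end{remark}

\subsection{Piecewise Smooth Residuals}
Assumption 3 of \cite{zhao2025} asks for uniformly Lipschitz partitions. We take this to include an interior cone of fixed size, which is the only geometric property that we use.

\begin{theorem}\label{thm:piecewise}
Let Assumption \ref{as:A} hold, and fix $M>0$ and a finite cone in $\bR^d$. Let $f\in H^{1,2}(\Omega_T)$ and $w=\cR[f]$. Suppose that, for almost every $t$, $\Omega$ is partitioned up to a null set into finitely many open sets $\Omega_i^t$ that satisfy the cone condition with this cone, and that
\[
\|w\|_{H^1(\Omega_T)}^2+\int_0^T\sum_i\|w(t,\cdot)\|_{H^2(\Omega_i^t)}^2\,dt\le M^2.
\]
If $J(f)\le\epsilon^2$ and $0<\epsilon\le1/2$, then $\cE_\Omega(f)\le C\epsilon^{1/2}$, where $C$ is independent of $f$ and $\epsilon$. For $\cG=\partial_t-\Delta+1$, $g=1$ and the trivial partition, this order is attained by networks in $\fC(\psi)$.
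\end{theorem}
\begin{proof}
See \ref{pf:piecewise}.
\end{proof}

\section{Application to the Primal Investment Stopping Problem}\label{sec:four}
Section 4 of \cite{zhao2025} solves an optimal investment and stopping problem by duality, following \cite{ma2019}. Take the logarithm of the dual variable as $x$, and reverse and rescale time. The dual problem on a bounded interval $\Omega$ is then \eqref{eq:VI} with
\begin{equation}\label{eq:dual}
d=1,\qquad\cG[f]=\partial_tf-\partial_x^2f+b\,\partial_xf+cf,\qquad g(x)=\tilde U(e^x),
\end{equation}
where $b\in\bR$ and $c>0$ are constants and $\tilde U$ is the dual utility. Let $\cX\subset(0,\infty)$ be a compact set of wealth levels and $I\subset\Omega$ a compact interval. The primal value recovered from a dual function $f$ is
\[
V_f(t,X):=\min_{x\in I}\{f(t,x)+Xe^x\},\qquad(t,X)\in[0,T]\times\cX.
\]
We compare $V_f$ with $V_u$. The separate error caused by truncating the dual domain to $\Omega$ is not considered.

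\begin{assumption}\label{as:D}
$\tilde U\in C^\infty(0,\infty)$ and $\tilde U''>0$. For each $(t,X)\in[0,T]\times\cX$, the minimum that defines $V_u(t,X)$ is attained at an interior point of $I$.
\end{assumption}

\begin{theorem}\label{thm:primal}
Consider \eqref{eq:dual} under Assumption \ref{as:D}. Let $M>0$, and let $0<s,r<3/2$ be such that $\theta>0$.
\begin{enumerate}
\item[(i)] There is $C>0$ such that, if $0<\epsilon\le1/2$, $J_0(f)\le\epsilon^2$ and $\|\cR[f]\|_{H^{s,r}(\Omega_T)}\le M$, then
\[
\sup_{[0,T]\times\cX}|V_f-V_u|\le C\epsilon^{4\theta/5}.
\]
\item[(ii)] Suppose also that $\frac3{4s}+\frac1{2r}\ge1$, and that Assumption \ref{as:C} holds with $x_0$ in the interior of $I$ and $-\tilde U'(e^{x_0})\in\cX$. Then there is $k>0$ such that, for all small $\epsilon$, some $f\in\fC(\psi)$ as in (i) has $\sup(V_f-V_u)\ge k\epsilon^{4\theta/5}$.
\end{enumerate}
For residuals bounded in $H^1(\Omega_T)$, the rate in both parts is $\epsilon^{1/5}$, the tenth root of the loss.
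\end{theorem}
\begin{proof}
See \ref{pf:primal}.
\end{proof}

\begin{remark}
Theorem 7 of \cite{zhao2025} gives convergence for almost every $t$ along a subsequence. On a bounded dual domain, Theorem \ref{thm:primal} gives it for the whole sequence and uniformly in $t$. The dual networks themselves need not converge uniformly, see Example \ref{ex:limits}. The minimization over $x$ removes their thin upward spikes.
\end{remark}

\section{Examples}\label{sec:five}
The first example shows that the lower bounds apply to a problem computed in \cite{zhao2025}.

\begin{example}\label{ex:power}
The power utility and market parameters of Example 1 in \cite{zhao2025} give \eqref{eq:dual} with $b=-2.6$, $c=7.2$ and $g=e^{-x}-e^x$. Take their wealth range $\cX=[1.1,2]$, together with $I=[-2,4]$ and any bounded open interval $\Omega\supset I$. Since $\cG[g]=8.8e^{-x}-3.6e^x$, Remark \ref{rem:C} gives Assumption \ref{as:C} with $x_0=0$, and $-\tilde U'(1)=2\in\cX$. By comparison, $g\le u\le e^{-x}$. Hence $u+Xe^x$ is at most $3$ at $x=0$ and exceeds $3$ at both ends of $I$, which gives Assumption \ref{as:D}. For residuals bounded in $H^1$, the worst-case dual error on the interior of $I$ is therefore of order $J_0^{1/8}$, and the worst-case primal error is of order $J_0^{1/10}$.
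\end{example}

\begin{example}\label{ex:floor}
Let $\Omega=(0,\pi)$, $\cG=\partial_t-\partial_x^2+1$ and $g=-t\sin x$. Then $u=0$, and Assumptions 1 and 2 of \cite{zhao2025} hold. Since $\partial_\nu(u-g)=-t$ on $\Sigma$, Theorem \ref{thm:floor} gives $\inf J>0$.
\end{example}

The last example shows that the conclusions of Theorem \ref{thm:upper} cannot be strengthened in two natural ways. It uses Lemma \ref{lem:realize}, by which the solution $u_w$ of $\cR[u_w]=w$ is a limit of networks whose residuals tend to $w$.

\begin{example}\label{ex:limits}
Let $\Omega=(0,1)$, $\cG=\partial_t-\partial_x^2+1$ and $u=g=1$, so that $u_w-u\ge w$. Take $0\le\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$, a nonzero $0\le\zeta\in C_c^\infty(0,T)$ and $(t_0,x_0)\in\Omega_T$. As $\rho\to0$, the functions
\[
w_1=\rho^{1/2}\zeta(t)\,\varphi\Big(\frac x\rho-2\Big),\qquad w_2=\varphi\Big(\frac{t-t_0}\rho\Big)\varphi\Big(\frac{x-x_0}\rho\Big)
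\]
are bounded in $H^1(\Omega_T)$ and tend to zero in $L^2(\Omega_T)$, so $J_0(u_{w_i})\to0$. Comparing the values at $x=0$ and $x=2\rho$ gives $\|\partial_x(u_{w_1}-u)\|_{L^2}^2\ge\frac12\|\zeta\|_{L^2}^2$. Thus convergence up to the boundary fails if the normal derivative term is removed from $J$. Also $(u_{w_2}-u)(t_0,x_0)\ge1$, so the interior convergence under $J_0$ need not be uniform.
\end{example}

\section{Proofs}\label{sec:proofs}
The letters $C$ and $k$ denote large and small positive constants that may change from line to line. They do not depend on $f$, $\epsilon$ or the scale parameters introduced below. An unmarked norm is the $L^2$ norm in all variables of the function, and $h(t)$ means $h(t,\cdot)$. Set $K:=\|\cG[g]\|_{L^\infty}$. Since $\cG[u]=\cG[g]$ a.e.\ on $\{u=g\}$, we have $0\le\cG[u]\le K$. With $\tilde b_i:=b_i+\sum_j\partial_{x_j}a_{ij}$,
\[
\cG[h]=\partial_th-\dv(A\nabla h)+\tilde b\cdot\nabla h+ch.
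\]
We use the following facts.
\begin{itemize}
\item \emph{Comparison.} If $h\in H^{1,2}$, $h\le0$ on the parabolic boundary and $\cG[h]\le0$ a.e.\ on $\{h>0\}$, then $h\le0$. This follows by testing with $h^+$ and applying Gronwall's inequality, whatever the sign of $c$. The proof also works on $(t_1,t_2)\times\bR^d$ for an $H^{1,2}$ function minus a nonnegative affine function of $t$.
\item \emph{Linear theory} (Theorem IV.9.1 in \cite{lsu1968}). For a source in $L^2(\Omega_T)$ and compatible data in $H^1(\Omega)$ and $H^{\frac34,\frac32}(\Sigma)$, the Dirichlet problem for $\cG$ has a unique solution in $H^{1,2}$, whose norm is bounded by a constant times the norms of the data. For a source in $L^p$, $2\le p<\infty$, and zero data, the same holds in $W_p^{1,2}$.
\item \emph{Truncation} (\cite{bourdaud1991}). For $0<\sigma<3/2$, $\|\,|h|\,\|_{H^\sigma}\le C\|h\|_{H^\sigma}$ on $\bR^{1+d}$, and hence on $\Omega_T$ by extension. So the minimum of two functions is bounded in $H^\sigma$ if both are.
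\end{itemize}

\subsection{Proof of Theorem \ref{thm:floor}}\label{pf:floor}
We begin with notation that is also used in \ref{pf:upper}, \ref{pf:piecewise} and \ref{pf:primal}. Let $J_0(f)\le\epsilon^2$ with $0<\epsilon\le1/2$, and set $w:=\cR[f]$. Let $v$ solve $\cG[v]=w$ with $v=f-g$ on $\partial_p\Omega_T$. Then
\begin{equation}\label{eq:v}
\|v\|_{H^{1,2}(\Omega_T)}+\sup_t\|v(t)\|_{H^1(\Omega)}\le C\epsilon.
\end{equation}
Define
\[
e:=f-v-u,\qquad m:=\cG[f]-w\ge0,\qquad m_0:=\cG[u]\in[0,K].
\]
Then $e=0$ on $\partial_p\Omega_T$ and $\cG[e]=m-m_0$. In the decomposition
\begin{equation}\label{eq:split}
e=(f-g-w)-(u-g)+(w-v),
\end{equation}
the first two brackets are nonnegative, and $m(f-g-w)=0=m_0(u-g)$. Therefore
\begin{equation}\label{eq:compl}
e\,\cG[e]\le(w-v)(m-m_0)\le(|w|+|v|)(m+K).
\end{equation}
Since $u-g$ is nonnegative and vanishes on $\Sigma$, we have $\partial_\nu(g-u)\ge0$. If $J(f)\le\epsilon^2$, then \eqref{eq:v} and the trace theorem give
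\begin{equation}\label{eq:normal}
\|\partial_\nu e-\partial_\nu(g-u)\|_{L^2(\Sigma)}\le C\epsilon,\qquad\text{so that}\qquad\|(\partial_\nu e)^-\|_{L^2(\Sigma)}\le C\epsilon.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
By Proposition \ref{prop:hornik}, $\fC(\psi)$ is dense in $H^{1,2}(\Omega_T)$. The losses are continuous, $J_0(u)=0$, and $J(u)=0$ under \eqref{eq:compat}. It remains to prove the lower bound, and we may assume that $J(f)\le\epsilon^2\le1/4$.

Where $m_0>0$, \eqref{eq:split} gives $e^-\le|w|+|v|$. Testing $\cG[e]=m-m_0$ with $-e^-$ and using Gronwall's inequality, we get
\[
\|e^-\|_{H^{0,1}(\Omega_T)}^2\le C\int_{\Omega_T}e^-m_0\le C\epsilon.
\]
For $0<\ell\le1$ and $\eta>0$, let $\zeta(x):=(1-\dist(x,\Gamma)/\ell)^+$ and $H(\xi):=\min\{1,(1-\xi/\eta)^+\}$. Test $\cG[e]\ge-K$ with $\zeta H(e)$, which equals $1$ on $\Sigma$. The term containing $H'$ is nonpositive, so
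\[
\int_\Sigma(A\nu\cdot\nu)\partial_\nu e\le K\int_{\Omega_T}\zeta+\int_\Omega\zeta\int_0^{e(T)}H(\xi)\,d\xi+\int_{\Omega_T}H(e)\big(A\nabla e\cdot\nabla\zeta+\zeta\tilde b\cdot\nabla e+\zeta ce\big).
\]
As $\eta\to0$, the second term tends to $-\int_\Omega\zeta e^-(T)\le0$. Also $H(e)\nabla e\to-\nabla e^-$ and $H(e)e\to-e^-$ in $L^2$. The limit of the right side is thus at most $C\ell+C\ell^{-1/2}\epsilon^{1/2}$. Taking $\ell=\epsilon^{1/3}$ and using \eqref{eq:normal} gives $\|\partial_\nu(g-u)\|_{L^1(\Sigma)}\le C\epsilon^{1/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
We prove both implications at once with a weight $\phi(x)$. Under $J(f)\le\epsilon^2$, take $\phi=1$. Under $J_0(f)\le\epsilon^2$, let $\phi\in C^2(\overline\Omega)$ solve $-\Delta\phi=1$ with $\phi=0$ on $\Gamma$. In both cases $\phi>0$ in $\Omega$ and
\begin{equation}\label{eq:hardy}
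\int_\Omega h^2\le C\int_\Omega\phi\,(|h||\nabla h|+h^2),\qquad h\in H^1(\Omega).
\end{equation}
In the second case this holds because $1\le C(\phi+|\nabla\phi|^2)$ by Hopf's lemma, and $\int h^2|\nabla\phi|^2=\int\phi(h^2-2h\nabla h\cdot\nabla\phi)$. Define
\[
\mu:=\phi m,\qquad E:=\phi e,\qquad Z:=\Big(\epsilon+\int_{\Omega_T}(|w|+|v|)\mu\Big)^{1/2}<\infty.
\]
A direct computation gives
\begin{equation}\label{eq:E}
\phi\,\cG[e]=\partial_tE-\dv F+F_0,
\end{equation}
where $F:=\phi A\nabla e-eA\nabla\phi$ and $F_0:=\phi(\tilde b\cdot\nabla e+ce)-e\dv(A\nabla\phi)$. Extend $E$ by $0$ for $t<0$ and by $E(T)$ for $t>T$. The first lemma shows that $Z$ controls the energy and half a time derivative.

\begin{lemma}\label{lem:energy}
We have
\begin{equation}\label{eq:energy}
\sup_t\int_\Omega\phi e^2+\int_{\Omega_T}\big(\phi|\nabla e|^2+e^2+\phi|e\,\cG[e]|\big)\le CZ^2,
\end{equation}
\begin{equation}\label{eq:shift}
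\int_\bR\|E(t+\tau)-E(t)\|^2\,dt\le C\tau Z^2,\qquad\tau>0.
\end{equation}
\end{lemma}
\begin{proof}
Test \eqref{eq:E} with $e$ and use $-\int eA\nabla\phi\cdot\nabla e=\frac12\int e^2\dv(A\nabla\phi)$. By \eqref{eq:hardy} and Young's inequality,
\[
\frac12\frac d{dt}\int_\Omega\phi e^2+\frac{a_0}2\int_\Omega\phi|\nabla e|^2+\int_\Omega\phi(e\,\cG[e])^-\le\int_\Omega\phi(e\,\cG[e])^++C\int_\Omega\phi e^2.
\]
By \eqref{eq:compl}, $\int_{\Omega_T}\phi(e\,\cG[e])^+\le CZ^2$. Gronwall's inequality and \eqref{eq:hardy} now give \eqref{eq:energy}. In particular,
\begin{equation}\label{eq:F}
\sup_t\|E(t)\|+\|E\|_{H^{0,1}(\Omega_T)}+\|F\|+\|F_0\|\le CZ.
\end{equation}

For \eqref{eq:shift} we need a test function that is bounded by $|E|$, because we control $e\,\cG[e]$ and not $\cG[e]$. Let
\[
p(\alpha,\beta):=\max\{-|\alpha|,\min\{\alpha-\beta,|\alpha|\}\},\qquad P(\alpha,\beta):=\int_\beta^\alpha p(\xi,\beta)\,d\xi.
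\]
The function $p$ is Lipschitz and $|p(\alpha,\beta)|\le|\alpha|$. The number $P(\alpha,\beta)$ is the integral of $\min\{|\xi|,|\xi-\beta|\}$ over the interval between $\alpha$ and $\beta$. This integrand is at least $|\alpha-\beta|/8$ on five eighths of the interval, so $P\ge(\alpha-\beta)^2/16$. For almost every $t\in(0,T-\tau)$,
\begin{align*}
\frac1{16}\|E(t+\tau)-E(t)\|^2&\le\int_t^{t+\tau}\int_\Omega p(E(t'),E(t))\,\partial_tE(t')\,dx\,dt'\\
&\le C\int_t^{t+\tau}\Big(\int_\Omega\phi|e\,\cG[e]|+\|F\|^2+\|F_0\|^2+\|E\|_{H^1}^2\Big)(t')\,dt'+C\tau\|E(t)\|_{H^1}^2.
\end{align*}
Here we used \eqref{eq:E} and $p(E(t'),E(t))\in H_0^1(\Omega)$. Integrate in $t$ and apply \eqref{eq:energy} and \eqref{eq:F}. The other $t$ that contribute to \eqref{eq:shift} form a set of measure at most $2\tau$, on which we use $\sup_t\|E(t)\|\le CZ$.
\end{proof}

Now multiply $\mu=\partial_tE-\dv F+F_0+\phi m_0$ by $U\in H^1(\Omega)$ with $U\ge0$, and integrate by parts. The boundary term is $-\int_\Gamma U\phi(A\nu\cdot\nu)\partial_\nu e$. Hence, for almost every $t$ and all such $U$,
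\begin{equation}\label{eq:basic}
\int_\Omega U\mu(t)\le\int_\Omega U\partial_tE(t)+G(t)\|U\|_{H^1(\Omega)}+C\|U\|,\qquad\|G\|_{L^2(0,T)}\le CZ,
\end{equation}
where $G(t):=C(\|F(t)\|+\|F_0(t)\|+\|\phi(\partial_\nu e(t))^-\|_{L^2(\Gamma)})$. The last term of $G$ is controlled by \eqref{eq:normal} when $\phi=1$ and vanishes in the other case.

Take $U=|v(t)|$ in \eqref{eq:basic}, integrate in time, and move $\partial_t$ onto $|v|$. By \eqref{eq:v} and \eqref{eq:F}, $\int_{\Omega_T}|v|\mu\le C\epsilon Z+C\epsilon$. Consequently
\begin{equation}\label{eq:Z}
Z^2\le C\epsilon+2\int_{\Omega_T}|w|\mu.
\end{equation}
We estimate the last integral one frequency band at a time. From \eqref{def:kappa}, $\kappa(\tau,\rho)=\tau$ if $\tau\le\rho^2$. If $\tau>\rho^2$, then
\begin{equation}\label{eq:kappa}
\kappa(\tau,\rho)\asymp\rho\sqrt\tau\ \ (d=1),\qquad\kappa(\tau,\rho)=\rho^2\Big(1+\log\frac\tau{\rho^2}\Big)\ \ (d=2),\qquad\kappa(\tau,\rho)\asymp\rho^2\ \ (d\ge3).
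\end{equation}

\begin{lemma}\label{lem:band}
Let $0<\tau,\rho\le1$. If the Fourier transform of $W\in L^2(\bR^{1+d})$ is supported in $\{(\xi_0,\xi):|\xi_0|\le1/\tau,\ |\xi|\le1/\rho\}$, then
\[
\int_{\Omega_T}|W|\mu\le C\kappa(\tau,\rho)^{-1/2}(Z+\sqrt\tau)\|W\|.
\]
\end{lemma}
\begin{proof}
Tile $\bR^d$ by closed cubes $Q$ of side $\rho$, and let $W_Q(t):=\sup_{[t,t+\tau]\times Q}|W|$. The Sobolev embedding on a unit cube gives, after rescaling,
\[
W_Q(t)^2\le\frac C{\tau\rho^d}\sum_{j+|\alpha|\le d+1}\tau^{2j}\rho^{2|\alpha|}\int_{[t,t+\tau]\times Q}|\partial_t^jD_x^\alpha W|^2.
\]
By Plancherel's theorem, $\int_\bR\sum_QW_Q(t)^2\,dt\le C\rho^{-d}\|W\|^2$.

Each cube has a Lipschitz cutoff $\varphi_Q\ge0$ that equals $1$ on $Q$ and satisfies
\[
\|\nabla\varphi_Q\|^2+\tau^{-1}\|\varphi_Q\|^2\le C\rho^d/\kappa(\tau,\rho).
\]
To see this, write $\delta=\dist(x,Q)$ and use \eqref{eq:kappa}. If $\tau\le\rho^2$ or $d\ge3$, take $(1-\delta/\rho)^+$. If $\tau>\rho^2$, take $(1-\delta/\sqrt\tau)^+$ for $d=1$, and $\log^+\frac{2\sqrt\tau}{\rho+\delta}\big/\log\frac{2\sqrt\tau}\rho$ for $d=2$.

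Let $U_t:=\max_QW_Q(t)\varphi_Q$, where $Q$ runs over the cubes that meet $\Omega$. Set $\Lambda(t):=(\|\nabla U_t\|^2+\tau^{-1}\|U_t\|^2)^{1/2}$. The energy of a maximum is at most the sum of the energies, so
\[
\|\Lambda\|_{L^2(\bR)}\le C\kappa(\tau,\rho)^{-1/2}\|W\|.
\]
Extend $\mu$ and $G$ by zero outside $(0,T)$. We have $\mu\ge0$, and $|W(t')|\le U_t$ on $\Omega$ for $t\le t'\le t+\tau$. Hence \eqref{eq:basic} gives
\begin{align*}
\int_{\Omega_T}|W|\mu&\le\int_{-\tau}^T\frac1\tau\int_t^{t+\tau}\int_\Omega U_t\,\mu(t')\,dx\,dt'\,dt\\
&\le\int_{-\tau}^T\Lambda(t)\Big(\frac{\|E(t+\tau)-E(t)\|}{\sqrt\tau}+\frac1\tau\int_t^{t+\tau}G(t')\,dt'+C\sqrt\tau\Big)dt.
\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:shift} finish the proof.
\end{proof}

We record how $\kappa$ is related to $\omega$. Let
\begin{equation}\label{def:omega0}
\omega_0(\lambda):=\lambda\,\kappa(\lambda^{1/s},\lambda^{1/r})^{-1/2},\qquad0<\lambda\le1/2.
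\end{equation}
Call the case $d=1$, $\frac3{4s}+\frac1{2r}<1$ the \emph{comb regime}. For $d=1$, denote the three entries of \eqref{def:theta} by $\theta_1,\theta_2,\theta_3$. Then $\theta_3=\frac23\theta_2+\frac13\cdot\frac1{2s}$ and $\theta_3<\frac49$, and the comb regime is the case $\theta_2>\frac1{2s}$. In this regime $\frac1{2s}<\theta_3<\theta_2$ and $\theta_1>1-\theta_3$, so $\theta=\theta_3>0$. Outside it, $\theta=\min\{\theta_1,\theta_2\}\le\frac1{2s}$. For $d\ge2$ we have $\theta<\frac13<\frac1{2s}$. Finally, $\lambda^{1/s}\le\lambda^{2/r}$ exactly when $r\ge2s$. With \eqref{eq:kappa}, we conclude that $\theta<\frac12$ in all cases, and that
\begin{equation}\label{eq:omega}
\omega_0(\lambda)\asymp\omega(\lambda)\quad\text{and}\quad\lambda^{1/2}+\lambda^{1/(2s)}\le C\omega(\lambda)\qquad\text{outside the comb regime}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
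In the comb regime, replace $s$ by $s'=1/(2\theta)<s$. Then $\frac3{4s'}+\frac1{2r}=1$ and $\theta$ is unchanged. We may therefore assume \eqref{eq:omega}.

Extend $w$ in space and then in time to a function $W$ on $\bR^{1+d}$ with $\|W\|\le C\epsilon$ and $\|(|\xi_0|^s+|\xi|^r)\widehat W\|\le C$. Let $\lambda_j:=2^{-j}\epsilon$ and
\[
B_j:=\{|\xi_0|\le\lambda_j^{-1/s},\ |\xi|\le\lambda_j^{-1/r}\}\quad(j\ge0),\qquad B_{-1}:=\emptyset.
\]
Let $W_j$ be the part of $W$ with frequencies in $B_j\setminus B_{j-1}$. Then $\|W_j\|\le C\lambda_j$. By Lemma \ref{lem:band}, \eqref{eq:omega} and $\theta>0$,
\[
\int_{\Omega_T}|w|\mu\le C\sum_{j\ge0}\omega_0(\lambda_j)\big(Z+\lambda_j^{1/(2s)}\big)\le C\omega(\epsilon)\big(Z+\omega(\epsilon)\big).
\]
Inserting this in \eqref{eq:Z} gives $Z\le C\omega(\epsilon)$. Since $f-u=e+v$ and $\phi\ge k$ on $D$, both assertions follow from \eqref{eq:v} and \eqref{eq:energy}.
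\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
The first lemma reduces the theorem to the choice of a smooth residual.

\begin{lemma}\label{lem:realize}
Let Assumptions \ref{as:A} and \ref{as:B} hold, let $w\in C_c^\infty(\Omega_T)$ and $0<\sigma<3/2$. There is a unique $u_w\in H^{1,2}(\Omega_T)$ with $\cR[u_w]=w$ and $u_w=g$ on $\partial_p\Omega_T$. It is continuous, and $\partial_tu_w$ is bounded. There are $f_n\in\fC(\psi)$ such that $f_n\to u_w$ uniformly and in $H^{1,2}(\Omega_T)$, $\cR[f_n]\to w$ in $H^\sigma(\Omega_T)$, and $\cR[f_n]=f_n-g$ on $\partial_p\Omega_T$.
\end{lemma}
\begin{proof}
Uniqueness follows by comparison. Fix $\sigma'\in(\max\{1,\sigma\},3/2)$.

\emph{Step 1: penalization.} Let $h:=w-\cG[g+w]$. Extend $h$ and the coefficients smoothly to the closure of $\Omega^*:=(-T_0,T)\times\Omega$, with $T_0\in(0,1)$ so small that $\cG$ remains uniformly parabolic. Let $K_0:=1+\|h\|_{L^\infty}+\|c\|_{L^\infty}$. Choose a smooth nonincreasing function $\beta$ with $\beta=1$ on $(-\infty,-1]$ and $\beta=0$ on $[0,\infty)$. For $0<\delta<T_0$, let $z=z_\delta$ solve
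\[
\cG[z]=(1-\beta(t/\delta))h+m_\delta\ \text{ in }\Omega^*,\qquad m_\delta:=K_0\beta(z/\delta),
\]
with zero data on the parabolic boundary. The nonlinearity is smooth and Lipschitz, so there is a unique solution. It vanishes for $t\le-\delta$, and is therefore smooth on $\overline{\Omega^*}$. The right side is bounded independently of $\delta$, so $z$ is bounded in $W_p^{1,2}(\Omega^*)$ for each $p<\infty$. Where $z<-\delta$ we have $\cG[-\delta-z]\le0$. Hence $z\ge-\delta$.

\emph{Step 2: a bound in $H^{\sigma'}$.} The function $y:=\partial_tz$ has zero data and satisfies
\[
\cG[y]+qy=h_1+h_2,\qquad q:=-K_0\delta^{-1}\beta'(z/\delta)\ge0.
\]
Here $h_1:=\partial_t[(1-\beta(t/\delta))h]$ is bounded in $L^1(-T_0,T;L^\infty(\Omega))$. The term $h_2$ comes from the time derivatives of the coefficients and is bounded in each $L^p(\Omega^*)$, $p<\infty$. Let
\[
Y_1(t):=\int_{-T_0}^t\exp(K_0(t-t'))\|h_1(t')\|_{L^\infty}\,dt',
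\]
and let $Y_2$ solve $\cG[Y_2]=|h_2|$ with zero data. Both are nonnegative and bounded independently of $\delta$. Comparison gives $|y|\le Y_1+Y_2\le C$.

Testing the equation with $y$ now gives $\|\nabla y\|\le C$. Testing it with $y/\sqrt{y^2+\eta}$ and letting $\eta\to0$ gives $\|qy\|_{L^1}\le C$. Thus $\partial_ty-\dv(A\nabla y)$ is bounded in $L^1(\Omega^*)$. These three bounds imply
\[
\int_{-T_0}^{T-\tau}\|y(t+\tau)-y(t)\|^2\,dt=\int_{-T_0}^{T-\tau}\int_t^{t+\tau}\int_\Omega\partial_ty(t')\,\big(y(t+\tau)-y(t)\big)\,dx\,dt'\,dt\le C\tau.
\]
Since $\sigma'-1<1/2$, $y$ is bounded in $H^{\sigma'-1}(-T_0,T;L^2(\Omega))$. So $z$ is bounded in $H^{\sigma',2}(\Omega_T)\subset H^{\sigma'}(\Omega_T)$.

\emph{Step 3: the limit.} Along a sequence $\delta\to0$, $z\to z_*$ uniformly and weakly in $H^{1,2}$, and $m_\delta\to m_*$ weakly in $L^2$. The limits are nonnegative, vanish for $t<0$, and satisfy $m_*z_*=0$. In $\Omega_T$ we have $\cG[z_*]=h+m_*$. Hence $u_w:=g+w+z_*$ has residual $w$ and the required boundary values, and $\partial_tu_w$ is bounded.

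To obtain strong convergence, let $B(\xi):=K_0\int_0^\xi\beta(\xi'/\delta)\,d\xi'$. Since $z\ge-\delta$, both $|B(z)|$ and $|zm_\delta|$ are at most $K_0\delta$. Integration by parts gives
\[
\int_{\Omega^*}m_\delta\,\cG[z]=\int_\Omega B(z(T))+\int_{\Omega^*}\big(-qA\nabla z\cdot\nabla z-B(z)\dv\tilde b+czm_\delta\big)\le C\delta.
\]
It follows that $\limsup\|m_\delta\|^2\le-\int_{\Omega_T}m_*h$. The right side equals $\|m_*\|^2$, because $\cG[z_*]=0$ a.e.\ on $\{z_*=0\}$. So $m_\delta\to m_*$ in $L^2$, and $z\to z_*$ in $H^{1,2}$ by the linear theory.

\emph{Step 4: networks.} Let $\eta_\delta(t):=(\delta+\|z(0)\|_{L^\infty})\exp(-K_0t)$, whose constant factor tends to zero. Set $f^\delta:=g+w+z-\eta_\delta$. Then $f^\delta\to u_w$ uniformly and in $H^{1,2}(\Omega_T)$, and $\cG[f^\delta]=w+m_\delta+(K_0-c)\eta_\delta$. Since $m_\delta\ge0$ vanishes where $z\ge0$,
\[
\cR[f^\delta]=w+\min\{(K_0-c)\eta_\delta,\ z-\eta_\delta\}.
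\]
The multiplier $m_\delta$ has dropped out of this expression. The minimum tends to zero uniformly, and it is bounded in $H^{\sigma'}$ by Step 2 and the truncation theorem. By interpolation it tends to zero in $H^\sigma$. Moreover $f^\delta-g<0<\cG[f^\delta]$ on the closure of $\partial_p\Omega_T$.

For fixed $\delta$, approximate $f^\delta$ in $C^4(\overline{\Omega_T})$ by networks, using Proposition \ref{prop:hornik}. The strict boundary inequalities persist. The residuals converge uniformly to $\cR[f^\delta]$ and are bounded in $H^{\sigma'}$, so they converge in $H^\sigma$. A diagonal sequence has all the stated properties.
\end{proof}

By Assumption \ref{as:C}, there are $\gamma>0$ and a neighborhood $\cO\Subset D_T$ of $(t_0,x_0)$ on which $u=g$ and $\cG[g]\ge2\gamma$. Write $e_w:=u_w-u$. The next lemma confines $e_w$ to $\cO$.

\begin{lemma}\label{lem:barrier}
Let $w,B\in C_c^\infty(\cO)$ satisfy $0\le w\le B\le\gamma$ and $|\cG[B]|\le\gamma$. Then $w\le e_w\le B$ and $\cG[e_w]\ge-K$.
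\end{lemma}
\begin{proof}
Where $u>u_w$, we have $u>g$, so $\cG[u]=0\le\cG[u_w]$. Where $u_w>u+B$, we have $u_w>g+w$, so $\cG[u_w]=w\le\cG[u+B]$. Comparison gives $0\le e_w\le B$. On $\cO$, $e_w=u_w-g\ge w$. Finally, $\cG[u_w]\ge w\ge0$ and $\cG[u]\le K$.
\end{proof}

We now find a set of small measure on which raising the obstacle lifts the solution on a whole parabolic cube. Let
\[
P_R:=[t_0-R^2,t_0]\times(x_0+[0,R]^d),\qquad P_R^+:=[t_0+R^2,t_0+2R^2]\times(x_0+[-R,R]^d).
\]
A \emph{cell} is a closed box of the grid that has time step $\tau$, space step $\rho$ and a vertex at $(t_0,x_0)$.

\begin{lemma}\label{lem:sparse}
There is $C_0>0$ with the following property. For $0<\rho\le R\le1$ and $0<\tau\le R^2$, there is a union of cells $S\subset P_R$ with $|S|\le2\kappa(\tau,\rho)R^d$ such that, for every $w$ as in Lemma \ref{lem:barrier},
\[
w\ge C_0R^2\ \text{ on }S\quad\Longrightarrow\quad e_w\ge R^2\ \text{ on }P_R^+.
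\]
\end{lemma}
\begin{proof}
Extend $w$ and $e_w$ by zero. Using a cutoff, change $\cG$ outside $\overline\cO$ so that it is the heat operator outside a compact subset of $\Omega_T$, still with smooth coefficients and $c\ge0$. This does not change $\cG[e_w]$. By \cite{aronson1968}, the fundamental solution $\Phi$ satisfies, for $0<t-t'\le3$,
\[
\frac k{(t-t')^{d/2}}\exp\Big(-\frac{C|x-x'|^2}{t-t'}\Big)\le\Phi(t,x;t',x')\le\frac C{(t-t')^{d/2}}\exp\Big(-\frac{k|x-x'|^2}{t-t'}\Big),
\]
and $\Phi=0$ for $t\le t'$. For a measurable set $Q\subset P_R$, let $\cP_Q(t,x):=\int_Q\Phi(t,x;t',x')\,dx'\,dt'$, so that $\cG[\cP_Q]=\mathbf 1_Q$. Write $\kappa=\kappa(\tau,\rho)$. The upper bound on $\Phi$ gives $\cP_Q\le C\kappa$ on $Q$ when $Q$ is a cell, and $\cP_{P_R}\le CR^2$ on $P_R$.

Let $n$ be the number of cells in $P_R$, so that $n\tau\rho^d\ge2^{-d-1}R^{d+2}$. From \eqref{def:kappa}, $\tau\rho^dR^{-d}\le\kappa\le R^2$. Let $N:=\min\{n,\lceil\kappa R^d/(\tau\rho^d)\rceil\}$. Any union $S$ of $N$ cells then satisfies
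\[
2^{-d-1}\kappa R^d\le|S|\le2\kappa R^d.
\]
Choose $N$ of the $n$ cells uniformly at random. Two given distinct cells are both chosen with probability at most $(N/n)^2$. The expectation of $\int_S\cP_S$ is therefore at most
\[
C\kappa|S|+C(N/n)^2R^{d+4}\le C_1|S|^2R^{-d}.
\]
Fix a choice for which $\int_S\cP_S$ satisfies this bound. By Markov's inequality, the set $S'$ of points in $S$ where $\cP_S\le2C_1|S|R^{-d}$ has $|S'|\ge|S|/2$. Define
\[
H:=\frac{C_0R^{d+2}}{2C_1|S|}\,\cP_{S'}.
\]
On $S'$ we have $H\le C_0R^2\le e_w$, and $\cG[H]=0$ a.e.\ outside $S'$. Also $H=0\le e_w$ at time $t_0-R^2$. Comparison on $(t_0-R^2,t_0+2R^2)\times\bR^d$ gives $H\le e_w+K(t-t_0+R^2)$. On $P_R^+$ the lower bound on $\Phi$ gives $H\ge k_1C_0R^2$, with $k_1>0$ independent of $C_0$. Take $C_0:=(3K+1)/k_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $w$ be as in Lemma \ref{lem:barrier}. Then $u_w=u$ near $\Sigma$. So $J_0(u_w)=\|w\|^2$, and $J(u_w)=\|w\|^2$ under \eqref{eq:compat}. By Lemma \ref{lem:realize} with $\sigma=\max\{s,r\}$, it is enough to find such a $w$ with
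\begin{equation}\label{eq:goal}
\|w\|\le\epsilon/2,\qquad\|w\|_{H^{s,r}}\le M/2,
\end{equation}
for which $e_w$ satisfies the required lower bound.

\emph{Step 1: localization.} Suppose that $w$ is smooth and
\begin{equation}\label{eq:box}
0\le w\le3^{d+1}C_0R^2,\qquad\operatorname{supp}w\subset[t_0-2R^2,t_0+2R^2]\times(x_0+[-2R,2R]^d).
\end{equation}
Take $\zeta\in C_c^\infty((-2,2)^{1+d})$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]^{1+d}$. For $L\ge2$, set
\[
B:=3^{d+1}C_0R^2\,\zeta\Big(\frac{t-t_0}{L^2R^2},\frac{x-x_0}{LR}\Big).
\]
If $LR\le1$, then $|\cG[B]|\le C/L^2$. Fix $L$ so that this is at most $\gamma$. There is then $R_0>0$ such that Lemma \ref{lem:barrier} applies for all $R\le R_0$. Suppose also that $w\ge C_0R^2$ on the set $S$ of Lemma \ref{lem:sparse}. Then $e_w\ge R^2$ on $P_R^+$, and $e_w(t)$ is supported in a cube of side $4LR$. By $e_w\ge0$ and Poincar\'e's inequality,
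\begin{equation}\label{eq:large}
\int_{D_T}e_w\ge R^{d+4},\qquad\|\nabla e_w\|_{L^2(D_T)}\ge kR^{2+d/2}.
\end{equation}

\emph{Step 2: spikes.} Let $\tau=\epsilon^{1/s}$ and $\rho=\epsilon^{1/r}$, and suppose that $\tau\le R^2$ and $\rho\le R\le R_0$. For each cell of $S$, take the translate and rescaling of $\zeta$ for which $[-1,1]^{1+d}$ corresponds to that cell. Let $w$ be $C_0R^2$ times the sum of these functions. At most $3^{d+1}$ of them are nonzero at any point, so \eqref{eq:box} and \eqref{eq:large} hold. Moreover
\[
\|w\|+\tau^2\|\partial_t^2w\|+\rho^2\|D_x^2w\|\le CR^2|S|^{1/2}\le CR^{2+d/2}\kappa(\tau,\rho)^{1/2}.
\]
Since $\tau^s=\rho^r=\epsilon$, interpolation and \eqref{def:omega0} give
\begin{equation}\label{eq:cost}
\epsilon^{-1}\|w\|+\|w\|_{H^{s,r}}\le CR^{2+d/2}/\omega_0(\epsilon).
\end{equation}

Suppose that $\theta>0$, outside the comb regime. Define $R$ by $R^{2+d/2}=k_2\omega_0(\epsilon)$, with $k_2$ so small that \eqref{eq:cost} implies \eqref{eq:goal}. For small $\epsilon$ we have $R\le R_0$ and $R\ge R^2\ge\epsilon^{1/2}$, while $\tau,\rho\le\epsilon^{2/3}$. The construction therefore applies, and \eqref{eq:large} and \eqref{eq:omega} prove (i).

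Suppose that $\theta\le0$. By \eqref{eq:omega}, $\omega_0$ is bounded away from zero unless $d=2$ and $r=1<2s$. Apart from that case, a fixed small $R$ gives \eqref{eq:goal} for all small $\epsilon$, and \eqref{eq:large} proves (ii).

\emph{Step 3: the case $d=2$, $r=1<2s$.} We use logarithmic profiles, as in \cite{cioranescu1982}. Fix $R\le R_0$ and apply Lemma \ref{lem:sparse} with $\tau=R^2$ and $\rho\to0$. Then $S$ is the product of $[t_0-R^2,t_0]$ with a union of $N$ squares, and $N\le C|\log\rho|$ by \eqref{eq:kappa}. Let $x_i$ be their centers, and set
\[
\varphi_i(x):=\min\Big\{1,\ \log^+\frac{\sqrt\rho}{|x-x_i|}\Big/\log\frac1{2\sqrt\rho}\Big\}.
\]
Then $\varphi_i=1$ for $|x-x_i|\le2\rho$ and $\|\nabla\varphi_i\|^2\le C/|\log\rho|$. Let $\varphi$ be the mollification of $\max_i\varphi_i$ at radius $\rho$. It equals $1$ on the squares, $\|\nabla\varphi\|\le C$, and $\|\varphi\|^2\le CN\rho\to0$. Take
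\[
w:=C_0R^2\,\zeta\big((t-t_0)/R^2,0\big)\,\varphi(x).
\]
For small $\rho$, \eqref{eq:box} and \eqref{eq:large} hold. Also $\|\nabla w\|\le CR^3$, and $w\to0$ in $H^2(0,T;L^2(\Omega))$ as $\rho\to0$. Choose $R$ small in terms of $M$, and then $\rho$ small in terms of $\epsilon$. This gives \eqref{eq:goal} and completes the proof of (ii).

\emph{Step 4: the comb regime.} Let $\rho=\epsilon^{1/r}$ and $\ell=\epsilon^\theta$. Since $\theta=\frac23-\frac1{3r}$, we have $\ell^{3/2}\rho^{1/2}=\epsilon$, and $\rho\le\ell/4$ for small $\epsilon$. Fix $\chi\in C_c^\infty(\cO)$ with $0\le\chi\le1$ and $\chi=1$ on a rectangle. Fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le\varphi(0)=1$. For $k_3>0$, set
\[
w:=k_3\ell^2\chi(t,x)\sum_{j\in\bZ}\varphi\Big(\frac{x-j\ell}\rho\Big),\qquad B:=2k_3\ell^2\chi(t,x)\cos^2\frac{\pi x}\ell.
\]
Then $0\le w\le B$, $|\cG[B]|\le Ck_3$, and
\[
\|w\|+\|\partial_t^2w\|+\rho^2\|\partial_x^2w\|\le Ck_3\ell^2(\rho/\ell)^{1/2}=Ck_3\epsilon.
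\]
By interpolation, $\|w\|_{H^{s,r}}\le Ck_3$. For a fixed small $k_3$, both \eqref{eq:goal} and Lemma \ref{lem:barrier} hold. In the rectangle, $e_w\ge k_3\ell^2$ at $x=j\ell$ and $e_w=0$ at $x=(j+\frac12)\ell$. Each half period contributes at least $2k_3^2\ell^3$ to $\int|\partial_xe_w|^2\,dx$, and there are at least $k/\ell$ of them. Hence $\|\partial_xe_w\|_{L^2(D_T)}\ge k\ell=k\omega(\epsilon)$, which completes the proof of (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:piecewise}}\label{pf:piecewise}
\begin{proof}
On an open set with the cone condition, $\|h\|_{H^1}^2\le C\|h\|_{L^2}\|h\|_{H^2}$, where $C$ depends only on the cone, see Theorem 5.2 in \cite{adams2003}. Apply this on each $\Omega_i^t$, sum, and integrate in time. The Cauchy--Schwarz inequality gives $\|w\|_{H^{0,1}(\Omega_T)}^2\le C\epsilon$.

We use the notation of \ref{pf:upper} with $\phi=1$. Taking $U=|w(t)|$ in \eqref{eq:basic} gives
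\[
\int_{\Omega_T}|w|\mu\le\int_{\Omega_T}|w|\,\partial_tE+CZ\epsilon^{1/2}+C\epsilon.
\]
Extend $|w|$ in time to $W\in H^1(\bR;L^2(\Omega))$ with $\|W\|\le C\epsilon$ and $\|\partial_tW\|\le C$. With $\lambda_j=2^{-j}\epsilon$, a dyadic decomposition gives $W=\sum_{j\ge0}W_j$, where $W_j$ has time frequencies $|\xi_0|\le1/\lambda_j$ and $\|W_j\|\le C\lambda_j$. For these frequencies, $|\exp(i\lambda_j\xi_0)-1|\ge\lambda_j|\xi_0|/2$. By \eqref{eq:shift}, the corresponding part of $\partial_tE$ has norm at most $C\lambda_j^{-1/2}Z$. Therefore
\[
\int_{\Omega_T}|w|\,\partial_tE\le CZ\sum_{j\ge0}\lambda_j^{1/2}\le CZ\epsilon^{1/2}.
\]
Now \eqref{eq:Z} gives $Z\le C\epsilon^{1/2}$, and the estimate follows from \eqref{eq:v} and \eqref{eq:energy}.

In the stated example, $u=1$. Fix a nonzero $\chi\in C_c^\infty(\Omega_T)$ and let $f:=1+k_4\epsilon\,\chi\sin(x_1/\sqrt\epsilon)$. Then $\|f-1\|_{C^2}\le Ck_4$. For a fixed small $k_4$, we have $\cG[f]\ge1/2$ and $|f-1|\le1/4$, so $\cR[f]=f-1$. Decreasing $k_4$ if necessary, the bound on the residual holds with $M/2$, and $J(f)\le\epsilon^2/2$. On the other hand, $\|\partial_{x_1}(f-u)\|\ge k\epsilon^{1/2}$ for small $\epsilon$. A network close enough to $f$ in $C^2(\overline{\Omega_T})$ satisfies the hypotheses and has an error of the same order.
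\end{proof}

\subsection{Proof of Theorem \ref{thm:primal}}\label{pf:primal}
\begin{proof}
(i) Assumptions \ref{as:A} and \ref{as:B} hold for \eqref{eq:dual}. Choose an open interval $D$ with $I\subset D\Subset\Omega$. By Theorem \ref{thm:upper}, $\sup_t\|(f-u)(t)\|_{L^2(D)}\le C\epsilon^\theta$. Let $\ell:=k\epsilon^{2\theta/5}$, with $k$ so small that $\ell<\min\{1,|I|/2,\dist(I,\partial D)\}$.

By Lemma \ref{lem:realize} with $w=0$, $\partial_tu$ is bounded. Since $\cG[u]$ and $\partial_xu$ are bounded, so is $\partial_x^2u$. By continuity, $\partial_xu(t,\cdot)$ is Lipschitz for every $t$, with a uniform constant. Fix $(t,X)$ and an interior minimizer $x^*$ for $V_u(t,X)$. Then
\[
u(t,x)+X\exp(x)\le V_u(t,X)+C|x-x^*|^2,\qquad x\in I.
\]
Average $f(t,x)+X\exp(x)$ over a subinterval of $I$ of length $\ell$ that contains $x^*$. This gives
\[
V_f(t,X)\le V_u(t,X)+C\ell^2+C\ell^{-1/2}\epsilon^\theta\le V_u(t,X)+C\epsilon^{4\theta/5}.
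\]

For the other direction, write $f-u=e+v$ as in \ref{pf:floor}. Since $d=1$, \eqref{eq:v} gives $|v|\le C\epsilon$. Extend $e$ by zero to $t<0$, so that $\cG[e]\ge-K$ still holds. Fix $(t_1,x_1)\in[0,T]\times I$ and let $Q:=(t_1-\ell^2,t_1)\times(x_1-\ell,x_1+\ell)$. The function $h:=-e-K(t-t_1+\ell^2)$ satisfies $\cG[h]\le0$ in $Q$. The local maximum principle for subsolutions, see Chapter VI of \cite{lieberman1996}, gives $h(t_1,x_1)\le C\ell^{-3/2}\|h^+\|_{L^2(Q)}$. Since $h^+\le|e|$,
\[
-e(t_1,x_1)\le K\ell^2+C\ell^{-1/2}\epsilon^\theta\le C\epsilon^{4\theta/5}.
\]
Thus $f\ge u-C\epsilon^{4\theta/5}$ on $[0,T]\times I$, and $V_f\ge V_u-C\epsilon^{4\theta/5}$.

(ii) Take $w$ from Step 2 of \ref{pf:lower}, so that $R^{5/2}\asymp\epsilon^\theta$. Let $t_1:=t_0+R^2$ and $X_0:=-\tilde U'(\exp(x_0))$. Since $\tilde U''>0$,
\[
g(x)+X_0\exp(x)\ge g(x_0)+X_0\exp(x_0)+k|x-x_0|^2,\qquad x\in I.
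\]
We have $u\ge g$ with equality at $(t_1,x_0)$, so $V_u(t_1,X_0)=g(x_0)+X_0\exp(x_0)$. Therefore
\[
u_w(t_1,x)+X_0\exp(x)\ge V_u(t_1,X_0)+k|x-x_0|^2+e_w(t_1,x),\qquad x\in I.
\]
Here $e_w\ge0$, and $e_w(t_1,x)\ge R^2$ for $|x-x_0|\le R$. It follows that
\[
V_{u_w}(t_1,X_0)-V_u(t_1,X_0)\ge kR^2\ge k\epsilon^{4\theta/5}.
\]
The networks of Lemma \ref{lem:realize} converge uniformly to $u_w$. By \eqref{eq:goal}, they eventually satisfy the hypotheses of (i) and this bound with $k/2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For smooth problems with strict stopping, we have found the exact order of the error that a small loss allows when the residual is bounded in $H^{s,r}$, $0<s,r<3/2$. The result is global for $J$ under \eqref{eq:compat} and interior for $J_0$. An $H^1$ bound on the residual is sufficient in one space dimension, which covers the dual investment problem, and is insufficient in higher dimensions. The lower bounds are worst-case statements about the exact loss and networks of unrestricted width, and they do not describe the output of a particular optimizer. The constants may depend on the dimension. Payoffs with kinks, such as that of the American put, are outside Assumption \ref{as:A}, and we leave their treatment open.

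\end{document}
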